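# The minimax rate of the multiple effects low-rank model depends on the type of the variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an $m_1\times m_2$ exponential family data frame whose natural parameter is the sum of a bounded interaction of rank $r$ and $s$ bounded group effects. The rows form $H$ groups of equal size $n\ge2$, the interaction is centered within groups, and entries are observed independently with a known probability $p$. Suppose that $q$ columns take finitely many values and that the others are, for instance, Gaussian, Poisson or negative binomial. We prove that the minimax squared Frobenius risk for the interaction is, up to a squared logarithm,

$$\min\Big\{\frac{r(m_1\vee m_2)}{p},\,m_1m_2\Big\}+\min\Big\{sn,\ qm_1,\ \frac{r(H+q)}{np^2}\Big\}.$$

Group effects are therefore free for numeric and count variables, but can cost an extra factor $1/p$ for categorical ones. For within-group contrasts and binary data, the exponent $2$ becomes $n$, for every fixed $n$. In particular, the sparsity term in the bound of Robin, Klopp and Moulines cannot be dropped, even when the decomposition is identifiable.

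## 1 Introduction

Surveys and medical registries record numeric, count and categorical variables on individuals who come in small groups, such as households, litters or matched sets. Often each individual is asked only a small random fraction of the questions. A common goal is to recover the low-rank structure of the individual variation after allowing each group its own level for each variable.

Without group effects, the type of the variables has little influence on this problem. A bounded $m_1\times m_2$ matrix of rank $r$, with entries observed with probability $p$, can be estimated with squared error of order $rM/p$, where $M=m_1\vee m_2$. Following the work of Davenport et al. [2014] on binary data, this rate was obtained, up to logarithms, for finite alphabets [Klopp et al., 2015], for exponential families [Lafond, 2015] and for heterogeneous data [Alaya and Klopp, 2019].

Robin, Klopp and Moulines [2018] introduced a model that includes such effects. The entries $W_{ij}$ are independent, and

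$$W_{ij}\sim e^{yX^0_{ij}-g_j(X^0_{ij})}\mu_j(dy),\qquad X^0=\mathsf f_U(\alpha^0)+L^0,\qquad \mathsf f_U(\alpha)=\sum_{k=1}^N\alpha_kU_k. \tag{1}$$

Here $\mathcal U=(U_k)$ is a known dictionary, $\alpha^0$ has $s$ nonzero coordinates and $L^0$ has rank $r$. One observes a random mask $\Omega=(\omega_{ij})$ and the entries with $\omega_{ij}=1$. Under uniform sampling, their bound on the squared error for $L^0$ is, up to logarithms,

$$\frac{rM}{p}+\frac{su}{p},\qquad u=\max_k\|U_k\|_1. \tag{2}$$

The same bound appears in Robin et al. [2018, 2020]. The lower bound of Robin, Klopp and Moulines concerns the sum of the errors on $L^0$ and $\alpha^0$. For $L^0$ alone, their construction gives $rM/p$. We ask whether the main effects really make the interaction harder to estimate.

One obstruction is elementary. These papers require $L^0$ to be orthogonal only to the active $U_k$, which are unknown. If $U_k$ has rank one, the matrix $X^0=aU_k$ can then be read either as an effect or as an interaction; compare the radius of non-identifiability of Agarwal et al. [2012]. We remove this ambiguity by requiring $L^0$ to be orthogonal to the whole dictionary. This gives a smaller parameter set, so our lower bounds also hold in the original one.

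We make two contributions.

First, we determine the minimax rate for $L^0$, up to a squared logarithm, in the multilevel model with equal group sizes and uniform sampling. For Gaussian, Poisson and several other families, the rate is $rM/p$ however many effects are present. For every finitely supported family there is an additional term, which equals $su$ up to a threshold proportional to $p^{-2}$. As an example, take an $m\times m$ frame with groups of fixed size and no sparsity. Consistent estimation needs more than $\sqrt r\,m^{3/2}$ observations for binary data, whereas about $rm$ suffice for Gaussian or Poisson data.

Second, for every fixed $n\geq2$ we give a dictionary, satisfying the assumptions of Robin, Klopp and Moulines, for which the threshold for binary data is proportional to $p^{-n}$. Hence no bound of the form $rM/p^{k}$, with $k$ fixed, holds for all such dictionaries.

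These are incidental parameter phenomena in the sense of Neyman and Scott [1948], and we use several ideas from that literature. Gail et al. [1984] showed that omitted heterogeneity biases logistic coefficients, but not linear or log-linear ones. Offsetting a change of parameter by a change in the distribution of the fixed effects is the argument behind the impossibility results of Chamberlain [2010], and is dual to the functional differencing of Bonhomme [2012].

The elimination of fixed effects by conditioning is classical [Andersen, 1970]; see Dano et al. [2025] for general logit designs. We use its pairwise form [Liang and Qin, 2000], which Li et al. [2024] applied to matrix completion with informative missingness. To our knowledge, the rates below and their dependence on the type of the variables are new.

Section 2 contains the assumptions and the two theorems, and Section 3 works out examples. The proofs are in Section 4, with the longer lemmas deferred to the appendices. We use the following notation.

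- $M=m_1\vee m_2$, $d=m_1+m_2$ and $[\![n]\!]=\{1,\dots,n\}$.
- $\|\cdot\|_F$ is the Frobenius norm and $\operatorname{dist}$ is the associated distance between points or sets. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.
- The rows form $H$ groups of size $n\ge2$, so that $m_1=Hn$. A *block* $b$ is the intersection of a group and a column, and $A_b\in\mathbb R^n$ is the restriction of a matrix $A$ to $b$.
- $\mathbf 1$ is the vector of ones and $\varsigma(x)=1/(1+e^{-x})$.

## 2 Assumptions and main results

We study two dictionaries.

- The **group dictionary** $\mathcal U^{\rm G}$ consists of the indicator matrices of the blocks. It defines the multilevel model, and $u=n$.
- The **contrast dictionary** $\mathcal U^{\rm C}$ contains, for each block $b$ and each $l\in[\![n-1]\!]$, the matrix equal to $e_l-e_{l+1}$ on $b$ and to zero elsewhere. Here $u=2$.

A matrix is orthogonal to $\mathcal U^{\rm G}$ when its blocks are centered, and to $\mathcal U^{\rm C}$ when they are constant. Fix $a>0$ and integers $1\le r\le m_1\wedge m_2$ and $0\le s\le N$.

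**H 1.** *$(L^0,\alpha^0)$ belongs to the set $\mathcal F_\perp(r,s)$ of pairs $(L,\alpha)$ such that*

$$\operatorname{rank}L\le r,\quad \|L\|_\infty\le a,\quad \|\alpha\|_0\le s,\quad\|\alpha\|_\infty\le a,\quad \langle L,U_k\rangle=0\ \text{ for all }k\in[\![N]\!].$$

**H 2.** *The $\omega_{ij}$ are independent Bernoulli variables with known parameter $p\in(0,1]$, and are independent of $W$.*

**H 3.** *The pairs $(\mu_j,g_j)$ come from a fixed finite list $\mathcal G$ of non-degenerate exponential families. Each $g_j$ is finite on an open interval containing $[-3a,3a]$.*

Under **H** 3, each $g_j$ is analytic, and $g_j''$ lies between two positive constants on $[-3a,3a]$.

We call a family *categorical* if its support is finite. We call it *quantitative* if it admits a statistic $\phi$ with $\sup_{|x|\le3a}\mathbb E_x\phi^2<\infty$ such that, on $[-3a,3a]$,

$$\mathbb E_x\phi\equiv x\qquad\text{or}\qquad\mathbb E_x\phi\equiv e^{\lambda x}\ \text{ for some }\lambda\ne0. \tag{3}$$

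No family is both, since for a finite support $x\mapsto\mathbb E_x\phi$ is analytic and bounded on $\mathbb R$.

**H 4.** *Each family in $\mathcal G$ is categorical or quantitative. The number of categorical columns is $q$.*

Define the minimax risk

$$\mathcal R=\inf_{\hat L}\ \sup_{(L^0,\alpha^0)\in\mathcal F_\perp(r,s)}\mathbb E\|\hat L-L^0\|_F^2,$$

the usual completion rate $\Psi_0=(rM/p)\wedge m_1m_2$, and

$$\Psi_{\rm G}=\Psi_0+\min\Big\{sn,\ qm_1,\ \frac{r(H+q)}{np^2}\Big\},\qquad \Psi_{\rm C}=\Psi_0+\min\Big\{s,\ qm_1,\ \frac{r(H+q)}{p^n}\Big\}. \tag{4}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. For $\mathcal U^{\rm G}$ they depend only on $a$ and $\mathcal G$. For $\mathcal U^{\rm C}$ they may also depend on $n$.

**Upper bounds** The estimators below use $r$, $s$, $p$ and $a$, and they search over exponentially large sets. Their role is to show that the lower bounds are sharp, and we make no computational claim.

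**Theorem 1.** *Assume **H** 1–4.*

*(i) For the group dictionary, $\mathcal R\le C\,\Psi_{\rm G}\log^2d$.*

*(ii) For the contrast dictionary, if $q$ columns are Bernoulli and the others are Gaussian, then $\mathcal R\le C\,\Psi_{\rm C}\log d$.*

*Proof.* See Section 4.1. □

**Lower bounds** Our main result is that these rates cannot be improved.

**Theorem 2.** *Assume **H** 1–4.*

*(i) For the group dictionary, $\mathcal R\ge c\,\Psi_{\rm G}$.*

*(ii) For the contrast dictionary, if $q$ columns are Bernoulli and the others are Gaussian, then $\mathcal R\ge c\,\Psi_{\rm C}$.*

*Proof.* See Section 4.2. □

In the proof, $\alpha^0$ is supported in a fixed set of at most $s$ coordinates. The additional terms in (4) are therefore not a cost of locating the effects.

## 3 Examples

**Types of variables** Bernoulli and binomial variables are categorical, as is any score on a finite scale modeled by (1). A Gaussian family with known variance $\sigma^2$ is quantitative, with $\phi(y)=y/\sigma^2$.

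Suppose next that the base measure has a positive density $\mu$ on $\{0,1,2,\dots\}$ or on $(0,\infty)$, extended by zero. The statistic $\phi(y)=\mu(y-1)/\mu(y)$, in the spirit of Robbins [1956], satisfies $\mathbb E_x\phi=e^x$. It is proportional to $y$ for the Poisson family. It is bounded for negative binomial families and for gamma families of shape at least one. All these families are therefore quantitative.

**Multilevel model** The group dictionary is the leading example of Robin, Klopp and Moulines [2018]. If $q=0$, the rate is $\Psi_0$ for every $s$, and the second term of (2) disappears. If $q>0$, the rate is $su$ throughout the range

$$\frac{rM}{p}\le su\le qm_1\wedge\frac{r(H+q)}{np^2}.$$

In this range the second term of (2) can be improved by a factor $p$, and by no more.

Let $m_1=m_2=m$, with $n$ fixed and $s$ a fixed fraction of $N$. For a categorical frame, $\mathcal R/m^2\to0$ requires $pm^2\gg\sqrt r\,m^{3/2}$. For a quantitative frame, $pm^2\gg rm\log^2m$ is sufficient. A few categorical columns are enough to slow down a mixed frame: the risk is at least of order $rm/p^2$ as soon as $q\ge r/p^2$.

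The shape of the frame also matters. Let $q=m_2$ and $s=N$. In a wide frame, $m_2\ge m_1$, the term $r(H+q)/(np^2)$ dominates $rM/p$ when $p\ll1/n$. In a tall frame, $H\ge m_2$, it does so only when $p\ll1/n^2$. Between these two thresholds, a tall frame keeps the usual rate although most of its observed entries are alone in their block.

**Within-group contrasts** For $\mathcal U^{\rm C}$ the roles are reversed. The low-rank part describes the variation between groups, as in the between-group model of Timmerman [2006], and the effects are individual deviations. The dictionary has entries in $[-1,1]$, at most two of its elements meet any entry, and its Gram matrix has smallest eigenvalue $2-2\cos(\pi/n)$. It thus satisfies the dictionary assumptions of Robin, Klopp and Moulines.

Take a binary $m\times m$ frame with $p=m^{-\epsilon}$, where $0<\epsilon<1$, and fix $n\ge1/\epsilon$. The rate is then $\Psi_0+su$ for *every* $s\le N$. In particular, no estimator is consistent when $s$ is proportional to $N$, although about $m^{2-\epsilon}$ entries are observed and $L^0$ may have rank one.

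| Main effects | Gaussian | Poisson | Bernoulli |
|---|---|---|---|
| None | $rm/p$ | $rm/p$ | $rm/p$ |
| Groups, $s=N$ | $rm/p$ | $rm/p$ | $rm/p^2$ |
| Contrasts, $s=N$ | $rm/p$ | not treated | $rm/p^n$ |

Figure 1: Minimax rates for $L^0$ in an $m\times m$ frame with fixed group size $n$, up to logarithms and truncated at $m^2$.

## 4 Proofs

### 4.1 Proof of Theorem 1

We estimate the quantitative and the categorical columns separately. In each step below, all matrices are restricted to one of these two sets of columns, whose size we denote by $q'$.

Let $\mathcal L$ be the set of $m_1\times q'$ matrices of rank at most $r$ that are bounded by $a$ and orthogonal to the dictionary. Each of them is a product of an $m_1\times r$ matrix and an $r\times q'$ matrix, both of Frobenius norm at most $Cd$. Discretizing the factors gives a $1$-net $\mathcal N\subset\mathcal L$ such that

$$\log|\mathcal N|\vee\log d\le\Lambda:=Cr(m_1+q')\log d.$$

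Choose $L^*\in\mathcal N$ with $\|L^*-L^0\|_F\le1$.

For a quantitative column, let $\phi_j$ be as in (3), with the linear choice for Gaussian columns. For a categorical column, let $\phi_j(y)=y$. Put $\gamma_j(x)=\mathbb E_x\phi_j$ and $\gamma(X)=(\gamma_j(X_{ij}))_{ij}$. In all cases $c\le|\gamma_j'|\le C$ on $[-3a,3a]$.

We use two selection rules. The first is a tournament between convex hypotheses [Birgé, 2006], run with the influence function of Catoni [2012].

**Lemma 1.** *Let $\xi_1,\dots,\xi_D$ be independent, with $\mathbb E\xi_i=p\theta_i$ and $\mathbb E\xi_i^2\le pv$, where $p$ and $v$ are known. Let $(K_A)_{A\in\mathcal N}$ be a finite family of nonempty compact convex subsets of $\mathbb R^D$. There is a statistic $\tilde A\in\mathcal N$ such that, for all $A^*\in\mathcal N$ and all positive $t\ge4\operatorname{dist}(\theta,K_{A^*})$,*

$$\mathbb P\{\operatorname{dist}(K_{\tilde A},K_{A^*})\ge t\}\le|\mathcal N|\,e^{-pt^2/(32v)}.$$

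*Consequently, $\mathbb E\operatorname{dist}^2(K_{\tilde A},K_{A^*})\le16\operatorname{dist}^2(\theta,K_{A^*})+32v(1+\log|\mathcal N|)/p$.*

*Proof.* See Appendix A. □

We apply Lemma 1 to $\xi_{ij}=\omega_{ij}\phi_j(W_{ij})$, so that $\theta=\gamma(X^0)$ and $v=C$. The second rule is a standard likelihood inequality; see Zhang [2006].

**Lemma 2.** *Let $(Z_A)_{A\in\mathcal M}$ be finitely many integrable random variables with $\mathbb Ee^{-Z_A/2}\le e^{-v_A}$, and let $\hat A$ minimize $Z_A$. Then $\mathbb Ev_{\hat A}\le\log|\mathcal M|+\frac12\min_A\mathbb EZ_A$.*

*Proof.* By Jensen's inequality, $\mathbb E(v_{\hat A}-Z_{\hat A}/2)\le\log\sum_A\mathbb Ee^{v_A-Z_A/2}\le\log|\mathcal M|$. Moreover, $\mathbb EZ_{\hat A}\le\min_A\mathbb EZ_A$. □

For $A,B\in\mathcal L$, define

$$K(A)=\operatorname{conv}\{\gamma(A+\mathsf f_U(\alpha)):\|\alpha\|_\infty\le a\},\qquad\delta(A,B)=\operatorname{dist}(K(A),K(B)).$$

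Note that $\operatorname{dist}(\gamma(X^0),K(L^*))\le C$.

**Step 1: quantitative columns.** In this case the set whose hull defines $K(A)$ is already convex. For $\mathcal U^{\rm G}$, it is a product of segments by (3). For $\mathcal U^{\rm C}$ with Gaussian columns, it is an affine image of a cube. Hence, for some $\alpha$ and $\alpha'$,

$$\delta(A,B)\ge c\,\|A-B+\mathsf f_U(\alpha-\alpha')\|_F\ge c\,\|A-B\|_F,$$

where the second inequality follows from orthogonality. Lemma 1 with $K_A=K(A)$ gives an estimator with risk at most $C\Lambda/p$.

**Step 2: categorical columns, two simple estimators.** The zero matrix has risk at most $a^2qm_1$. We can also ignore the effects and apply Lemma 1 with $K_A=\{\gamma(A)\}$. Since $\|\mathsf f_U(\alpha^0)\|_F^2\le2a^2su$, the resulting risk is at most $C(\Lambda/p+su)$.

**Step 3: Bernoulli columns and the contrast dictionary.** We keep only the blocks that are fully observed and whose entries are all equal. A block is kept with probability between $cp^n$ and $p^n$. Given that it is kept, it equals $\mathbf 1$ with probability

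$$\varsigma(\langle X_b^0,\mathbf 1\rangle)=\varsigma(\langle L^0_b,\mathbf 1\rangle).$$

Let $Z_A$ be the corresponding negative conditional log-likelihood at $A$, minus its value at $L^0$. Minimizing $Z_A$ does not require knowledge of $L^0$.

For two Bernoulli laws with bounded logits, both the Kullback–Leibler divergence and the squared Hellinger distance are comparable to the squared difference of the logits. Since $A-L^0$ is constant on blocks, it follows that

$$\mathbb Ee^{-Z_A/2}\le e^{-cp^n\|A-L^0\|_F^2},\qquad\mathbb EZ_A\le Cp^n\|A-L^0\|_F^2.$$

Lemma 2 with $\mathcal M=\mathcal N$ gives a risk of at most $C\Lambda/p^n\le Cr(H+q)p^{-n}\log d$.

**Step 4: categorical columns and the group dictionary.** A conditional likelihood over all of $\mathcal N$ would pay for $r(m_1+q)$ parameters. We first use the means of the entries to reduce this number to about $r(H+q)$. The next lemma makes the reduction possible.

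**Lemma 3.** *There is a constant $C_0$ with the following property. For all $B\in\mathcal L$ and $\varepsilon\ge1$, the set $\{A\in\mathcal L:\delta(A,B)\le\varepsilon\}$ can be covered by $\exp\{Cr(H+q)\log^2d\}$ Frobenius balls of radius $C_0\varepsilon$.*

*Proof.* See Appendix B. □

Place each observed entry in a pilot set $\Omega_1$ independently with probability $1/8$. Let $\mathcal D_1$ consist of $\Omega_1$ and the values on it. Given $\mathcal D_1$, the other entries are independent and have their original laws. Each of them is observed independently with probability $(7p/8)/(1-p/8)\in[7p/8,p]$.

Apply Lemma 1 to the pilot data, with $K_A=K(A)$ and with $p/8$ in place of $p$. Call the result $\tilde L$. If $\varepsilon^2=C\Lambda/p$ with $C$ large enough, the event

$$E=\{\delta(\tilde L,L^*)\le\varepsilon\}$$

has probability at least $1-d^{-2}$.

Let $\mathcal M$ be a maximal subset of $\{A\in\mathcal N:\delta(A,\tilde L)\le\varepsilon\}$ with pairwise Frobenius distances larger than $2C_0\varepsilon$. By Lemma 3 and by maximality,

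$$\log|\mathcal M|\le Cr(H+q)\log^2d,\qquad\min_{A\in\mathcal M}\|A-L^0\|_F\le2C_0\varepsilon+1\ \text{ on }E. \tag{5}$$

From now on we index entries by a single letter. For a matrix $\Delta$ with centered blocks, put

$$V(\Delta)=\frac1n\sum_b\ \sum_{\{i,i'\}\subset b\setminus\Omega_1}(\Delta_i-\Delta_{i'})^2.$$

If $\Omega_1$ were empty, $V(\Delta)$ would equal $\|\Delta\|_F^2$.

**Lemma 4.** *There are a number $w\ge(np^2\wedge p)/8$ and a criterion $\ell$, computable from the data and $\Omega_1$, such that for all $A\in\mathcal L$ the variable $Z_A=\ell(A)-\ell(L^0)$ satisfies*

$$\mathbb E[e^{-Z_A/2}\mid\mathcal D_1]\le e^{-cwV(A-L^0)},\qquad\mathbb E[Z_A\mid\mathcal D_1]\le Cw\|A-L^0\|_F^2.$$

*Proof.* See Appendix C. □

Let $\hat L$ minimize $\ell$ over $\mathcal M$. We apply Lemma 2 conditionally on $\mathcal D_1$ and use (5). Outside $E$ we use $V(\hat L-L^0)\le4a^2d^2$. This gives

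$$\mathbb EV(\hat L-L^0)\le C\Big\{\frac{r(H+q)\log^2d}{w}+\frac\Lambda p\Big\}. \tag{6}$$

It remains to compare $V$ with the Frobenius norm. Fix $A\in\mathcal N$ and let $\Delta=A-L^0$. For $i\in b$, set

$$R_i=\frac1n\sum_{i'\in b}(\Delta_i-\Delta_{i'})^2=\Delta_i^2+\frac{\|\Delta_b\|_2^2}{n}\le8a^2.$$

Then $\sum_iR_i=2\|\Delta\|_F^2$ and $\|\Delta\|_F^2-V(\Delta)\le\sum_{i\in\Omega_1}R_i$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\exp\Big\{\sum_{i\in\Omega_1}\frac{R_i}{8a^2}\Big\}\le\exp\Big\{\frac p4\sum_i\frac{R_i}{8a^2}\Big\}\le\exp\Big\{\frac{\|\Delta\|_F^2/2}{8a^2}\Big\}.$$

Summing over $\mathcal N$ and applying Jensen's inequality, we obtain

$$\mathbb E\max_{A\in\mathcal N}\Big\{\tfrac12\|A-L^0\|_F^2-V(A-L^0)\Big\}\le8a^2\Lambda.$$

Because $\hat L\in\mathcal N$ and $1/w\le8/(np^2)+8/p$, inequality (6) now yields

$$\mathbb E\|\hat L-L^0\|_F^2\le C\Big\{\frac{rM}p+\frac{r(H+q)}{np^2}\Big\}\log^2d.$$

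Averaging $\hat L$ over the choice of the pilot set removes the randomization without increasing the risk.

**Conclusion.** We use Step 1 on the quantitative columns. On the categorical columns, we use whichever estimator from Steps 2–4 has the smallest bound. If $rM/p>m_1m_2$, we use the zero matrix on all columns. This proves (i) and (ii). □

### 4.2 Proof of Theorem 2

We first reduce the problem to a computation on a small piece of the frame. Take $A_1$ disjoint sets of rows, each of size $l$, and $A_2$ columns. A *tile* is the intersection of one of these sets with one of these columns, so the tiles form an $A_1\times A_2$ array.

Fix $z\in\mathbb R^l$, $x_0\ge0$ and $t_0>0$. A tile is *in state* $t\in[0,t_0]$ when two conditions hold:

- $L=(x_0+t)z$ on the tile;
- the coefficients of the dictionary elements supported in the tile are drawn from a prescribed law depending on $t$, independently across tiles.

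Let $Q_t$ denote the resulting marginal law of the observations in the tile. A *configuration* assigns states to some of the tiles, and sets all other entries of $L$ and $\alpha$ to zero.

**Lemma 5.** *Let $S\in[\![A_1A_2]\!]$. Suppose that every configuration using at most $S$ tiles satisfies the constraints of **H** 1, except possibly the rank constraint. Suppose also that $\mathrm{KL}(Q_t,Q_0)\le Jt^2$ for all tiles and all $t\in[0,t_0]$. Then*

$$\mathcal R\ge\frac{\|z\|_2^2}{32}\min\Big\{t_0^2S,\ \frac{S\wedge r(A_1+A_2)}J\Big\}.$$

*Proof.* See Appendix D. □

**The term $\Psi_0$.** Take $\alpha=0$, $x_0=0$, $t_0=a$, all $m_2$ columns, and $S=A_1A_2$.

For $\mathcal U^{\rm G}$, use $\lfloor n/2\rfloor$ disjoint pairs of rows in each group, and $z=(1,-1)$. For $\mathcal U^{\rm C}$, use the groups themselves, and $z=\mathbf 1$. In both cases $A_1\ge cm_1$, and **H** 3 allows $J=Cp$. Lemma 5 gives

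$$\mathcal R\ge c\,\Psi_0. \tag{7}$$

For the second terms of (4), we may assume $s,q\ge1$. The tiles are now the blocks in the categorical columns, so $A_1=H$ and $A_2=q$. We choose the law of the effects so that a block with too few observed entries carries no information about $t$. The next two lemmas provide this law.

**Lemma 6.** *Let $\nu_0$ be the uniform law on a compact cube $\mathsf B$, and let $f:\mathsf B\times[0,a/2]\to\mathbb R^D$ be smooth, with first coordinate equal to $1$. Suppose that the coordinates of $f(\cdot,0)$ are linearly independent. Then there are $t_0\in(0,a/2]$, $C_f<\infty$ and probability laws $\nu_t$ on $\mathsf B$, $0\le t\le t_0$, such that*

$$\int f(\beta,t)\,\nu_t(d\beta)=\int f(\beta,0)\,\nu_0(d\beta),\qquad\mathrm{KL}(\nu_t,\nu_0)\le C_ft^2.$$

*Proof.* The matrix $G_t=\int f(\cdot,t)f(\cdot,t)^\top d\nu_0$ is invertible at $t=0$, so its inverse is bounded for small $t$. Set

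$$\psi_t(\beta)=f(\beta,t)^\top G_t^{-1}\int\{f(\cdot,0)-f(\cdot,t)\}\,d\nu_0,\qquad d\nu_t=(1+\psi_t)\,d\nu_0.$$

The stated identity holds by construction, and its first coordinate says that $\nu_t$ has mass one. Since $\|\psi_t\|_\infty=O(t)$, the measure $\nu_t$ is positive for small $t$. Finally, $\mathrm{KL}(\nu_t,\nu_0)\le\int\psi_t^2d\nu_0=O(t^2)$. □

For a categorical family with support $y_0<\dots<y_k$, write $P_l(x)$ for the probability of $y_l$ at natural parameter $x$.

**Lemma 7.**

*(i) For every categorical family and all but countably many $x_0\in\mathbb R$, the functions*

$$1,\qquad P_l(\beta),\qquad P_l(\beta+x_0)\qquad(l\in[\![k]\!])$$

*are linearly independent on every open interval.*

*(ii) Let $\Gamma$ be the $n\times(n-1)$ matrix with columns $e_l-e_{l+1}$, and let $x_0>0$. The functions*

$$\beta\mapsto\prod_{i\in O}\varsigma\big(x_0+(\Gamma\beta)_i\big),\qquad O\subsetneq[\![n]\!],$$

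*are linearly independent on $[-a,a]^{n-1}$.*

*Proof.* See Appendix E. □

**Proof of (i).** If $np>1$, the second term of $\Psi_{\rm G}$ is at most $2\Psi_0$, and (7) suffices. Assume therefore that $np\le1$.

Choose $x_0\in(0,a/2]$ such that Lemma 7(i) applies to every categorical family in $\mathcal G$. For each such family, apply Lemma 6 with $\mathsf B=[-a/2,a/2]$ and

$$f(\beta,t)=\big(1,\ (P_l(\beta))_{l\in[\![k]\!]},\ (P_l(\beta+x_0+t))_{l\in[\![k]\!]}\big).$$

Let $t_0$ be the smallest of the values obtained.

Let $\chi\in\{0,1\}^n$ be the indicator of the first $\lfloor n/2\rfloor$ coordinates, and let $\bar\chi\in[1/3,1/2]$ be its mean. Put $z=\chi-\bar\chi\mathbf 1$. This vector is centered and satisfies $\|z\|_2^2\ge2n/9$. In state $t$, we draw $\beta\sim\nu_t$ and set

$$L_b=(x_0+t)z,\qquad\alpha_b=\beta+\bar\chi(x_0+t),\qquad\text{so that}\qquad X_b=\beta\mathbf 1+(x_0+t)\chi.$$

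Both $\|L_b\|_\infty$ and $|\alpha_b|$ are at most $a$.

Each entry of the block has natural parameter $\beta$ or $\beta+x_0+t$. By Lemma 6, *its marginal law does not depend on $t$*.

Let $O$ be the set of observed entries of the block; its law does not depend on $t$ either. Given $O$, the divergence between states $t$ and $0$ vanishes if $|O|\le1$. If $|O|\ge2$, we bound it by the divergence between the joint laws of $(\beta,W_O)$. By the chain rule, the latter is at most

$$\mathrm{KL}(\nu_t,\nu_0)+C|O|t^2\le C|O|(|O|-1)t^2.$$

Taking the expectation over $O$ gives

$$\mathrm{KL}(Q_t,Q_0)\le C(np)^2t^2.$$

We apply Lemma 5 with $S=s\wedge Hq$ and $J=C(np)^2\le C$, and obtain

$$\mathcal R\ge cn\min\Big\{s,\ Hq,\ \frac{r(H+q)}{(np)^2}\Big\}.$$

Together with (7), this proves (i).

**Proof of (ii).** If $s<n-1$, the second term of $\Psi_{\rm C}$ is at most $n\Psi_0$, and (7) suffices. Otherwise, let $x_0=a/2$ and $z=\mathbf 1$. By Lemma 7(ii), Lemma 6 applies on $\mathsf B=[-a,a]^{n-1}$ to the functions

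$$f_O(\beta,t)=\prod_{i\in O}\varsigma\big(x_0+t+(\Gamma\beta)_i\big),\qquad O\subsetneq[\![n]\!].$$

In state $t$, we draw the $n-1$ coefficients of the block from $\nu_t$. The moments $\mathbb E\prod_{i\in O}W_i$, $O\subsetneq[\![n]\!]$, then do not depend on $t$. These moments determine the law of every proper subvector of the block.

Only fully observed blocks therefore contribute to the divergence, and the chain rule gives $\mathrm{KL}(Q_t,Q_0)\le Cp^nt^2$. Lemma 5 with $S=\lfloor s/(n-1)\rfloor\wedge Hq$, together with (7), proves (ii). □

## A Proof of Lemma 1

The odd function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ satisfies $e^{\psi(x)}\le1+x+x^2/2$ on $\mathbb R$. Put $\eta=1/(4v)$.

Consider an unordered pair $\{A,B\}$ with $\delta=\operatorname{dist}(K_A,K_B)>0$. Choose nearest points $z_A\in K_A$ and $z_B\in K_B$, and let $h=z_B-z_A$ and $\bar z=(z_A+z_B)/2$. Define

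$$T=\sum_i\psi(\eta h_i\xi_i)-\eta p\langle h,\bar z\rangle.$$

We say that $B$ beats $A$ if $T\ge0$, and that $A$ beats $B$ otherwise. By independence,

$$\mathbb Ee^{\pm T}\le\exp\{\pm\eta p\langle h,\theta-\bar z\rangle+\eta^2pv\delta^2/2\}.$$

By convexity, $\langle h,x-z_A\rangle\le0$ for all $x\in K_A$. If $\operatorname{dist}(\theta,K_A)\le\delta/4$, it follows that $\langle h,\theta-\bar z\rangle\le-\delta^2/4$. In that case, Markov's inequality shows that $A$ is beaten with probability at most $e^{-p\delta^2/(32v)}$. The same argument with $-T$ applies to $B$.

Let $\varrho(A)$ be the largest value of $\operatorname{dist}(K_A,K_B)$ over the $B$ that beat $A$, or zero if there is none. Let $\tilde A$ minimize $\varrho$. If $\operatorname{dist}(K_{\tilde A},K_{A^*})>0$, one of $\tilde A$ and $A^*$ beats the other. In all cases,

$$\operatorname{dist}(K_{\tilde A},K_{A^*})\le\varrho(\tilde A)\vee\varrho(A^*)=\varrho(A^*).$$

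A union bound over the $B$ with $\operatorname{dist}(K_{A^*},K_B)\ge t$ gives the tail bound. Integrating it gives the bound in expectation. □

## B Proof of Lemma 3

We show that each column of $A$ is close to a low-dimensional space determined by $B$, and then that a few columns determine the others.

**Approximation within a block.** Fix a categorical column $j$. Let $F$ and $G$ be two functions of the form $x\mapsto\int g_j'(x+\alpha)\,\nu(d\alpha)$, with $\nu$ a probability law on $[-a,a]$. We claim that there is a partition of $[-a,a]$ into $C$ intervals, independent of $F$ and $G$, with the following property. For every $k$, there is a function $P$, polynomial of degree at most $k$ on each interval, such that

$$|x-P(y)|\le C|F(x)-G(y)|+C2^{-k}\qquad\text{for all }x,y\in[-a,a]. \tag{8}$$

By **H** 3, there are constants $\rho,c_1,C_1>0$ such that $g_j$ is holomorphic near the closed complex $\rho$-neighborhood of $[-2a,2a]$, with $\operatorname{Re}g_j''\ge c_1$ and $|g_j''|\le C_1$ there. Let $\mathsf D$ be the closed $\rho$-neighborhood of $[-a,a]$. On this convex set,

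$$|F(\zeta)-F(\zeta')|\ge c_1|\zeta-\zeta'|,\qquad|G(\zeta)-G(\zeta')|\le C_1|\zeta-\zeta'|.$$

Thus $F$ is injective on $\mathsf D$. By Rouché's theorem, the image of the interior of $\mathsf D$ contains every point at distance less than $c_1\rho$ from $F([-a,a])$.

Let $\eta=c_1\rho/(8C_1)$, and partition $[-a,a]$ into intervals of length at most $2\eta$. Consider one of them, $I$, with center $y_*$.

*Case 1:* $\operatorname{dist}(G(y_*),F([-a,a]))\le c_1\rho/2$. Then $\Phi=F^{-1}\circ G$ is holomorphic on the disc $|\zeta-y_*|\le2\eta$ and is bounded there by $a+\rho$. By Cauchy's estimates, its Taylor polynomial of degree $k$ approximates it on $I$ within $(a+\rho)2^{-k}$. Moreover, $|x-\Phi(y)|\le|F(x)-G(y)|/c_1$. The real part of this polynomial therefore satisfies (8) for $y\in I$.

*Case 2:* $\operatorname{dist}(G(y_*),F([-a,a]))>c_1\rho/2$. Then $|F(x)-G(y)|\ge c_1\rho/4$ for all $x\in[-a,a]$ and $y\in I$, so $P=0$ satisfies (8) for $y\in I$.

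**A linear space for each column.** Take $k=\lceil\log_2d\rceil$. Let $T_j\subset\mathbb R^{m_1}$ be the space of vectors that have the form $(P(B_{ij}))_i$ on each group, where the piecewise polynomial $P$ may depend on the group. This space depends only on $B$, and $\dim T_j\le CH\log d$.

Suppose that $\delta(A,B)\le\varepsilon$. By the definition of $K$, there are functions $F_b$ and $G_b$ of the above form, applied entrywise, such that

$$\sum_b\|F_b(A_b)-G_b(B_b)\|_2^2\le\varepsilon^2.$$

By (8) and $\varepsilon\ge1$, there is a matrix $A'$ with $j$-th column in $T_j$ for every $j$, such that $\|A-A'\|_F\le C\varepsilon$.

We may assume $\varepsilon\le d$, since otherwise a single ball of radius $a\varepsilon$ covers $\mathcal L$. Then $\|A'\|_F\le Cd$.

**Column selection.** Theorem 1.1 of Guruswami and Sinop [2012] states the following. For any matrix and any $r'\ge r$, one can choose $r'$ columns so that projecting the matrix onto their span gives a squared Frobenius error at most $(r'+1)/(r'+1-r)$ times that of the best rank-$r$ approximation.

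We apply this with $r'=2r$ to

$$\tilde A=\begin{pmatrix}A'\\ q^{-1/2}I_q\end{pmatrix},$$

and take all columns if $q\le2r$. The matrix $\tilde A$ is within $C\varepsilon$ of the matrix obtained by padding $A$ with zeros, which has rank at most $r$. Hence there are a set $\mathcal C$ of $2r\wedge q$ columns and a matrix $Z\in\mathbb R^{|\mathcal C|\times q}$ with $\|\tilde A-\tilde A_{\mathcal C}Z\|_F\le C\varepsilon$. The upper and lower parts of this inequality give, respectively,

$$\|A-A'_{\mathcal C}Z\|_F\le C\varepsilon,\qquad\|Z\|_F\le C\varepsilon\sqrt q\le Cd^2.$$

There are at most $q^{2r}$ choices of $\mathcal C$. For each of them, $A'_{\mathcal C}$ lies in a ball of radius $Cd$ in $\prod_{j\in\mathcal C}T_j$, a space of dimension at most $CrH\log d$.

We round $A'_{\mathcal C}$ to precision $d^{-2}$ and $Z$ to precision $d^{-1}$, which changes their product by at most $C$. The number of rounded products is at most

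$$q^{2r}(Cd^3)^{CrH\log d+2rq}\le\exp\{Cr(H+q)\log^2d\}.\qquad\square$$

## C Proof of Lemma 4

All expectations in this appendix are conditional on $\mathcal D_1$, and $\Delta=A-L^0$. For two entries $i,i'\notin\Omega_1$ of the same block, put

$$\ell_{ii'}(A)=-\log\varsigma\big((W_i-W_{i'})(A_i-A_{i'})\big),\qquad Z_{ii'}=\ell_{ii'}(A)-\ell_{ii'}(L^0).$$

If $W_i=W_{i'}$, then $Z_{ii'}=0$. Given the unordered pair of values $\{y,y'\}$ with $y\ne y'$, the ordering $(W_i,W_{i'})=(y,y')$ has probability $\varsigma((y-y')(L_i^0-L^0_{i'}))$, because the group effect cancels.

Thus $Z_{ii'}$ is a log-likelihood ratio between two Bernoulli laws with bounded logits. These logits differ by $(y-y')(\Delta_i-\Delta_{i'})$. The support is finite and $\mathbb P(W_i\ne W_{i'})\ge c$, so

$$\mathbb Ee^{-Z_{ii'}/2}\le1-c(\Delta_i-\Delta_{i'})^2,\qquad\mathbb EZ_{ii'}\le C(\Delta_i-\Delta_{i'})^2. \tag{9}$$

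Pairs within a block are dependent. We handle this by averaging over partitions, as in Hoeffding [1963]. Let $n'=2\vee(n\wedge\lfloor1/p\rfloor)$, and let $O$ be the set of observed entries outside $\Omega_1$. For a collection $\mathcal J$ of $\lfloor n/n'\rfloor$ disjoint subsets of $b$, each of size $n'$, define

$$\ell_{b,\mathcal J}(A)=\sum_{I\in\mathcal J}\ \sum_{\{i,i'\}\subset I}\mathbb 1\{O\cap I=\{i,i'\}\}\,\ell_{ii'}(A).$$

Let $\ell$ be the sum over $b$ of the average of $\ell_{b,\mathcal J}$ over all such collections.

For $\{i,i'\}\subset I\setminus\Omega_1$, the event $O\cap I=\{i,i'\}$ has probability between $cp^2$ and $p^2$, since $(1-p)^{n'-2}\ge1/e$. For a fixed $I$ these events are disjoint, and different sets $I\in\mathcal J$ contribute independently. Hence (9) gives

$$\log\mathbb Ee^{-\{\ell_{b,\mathcal J}(A)-\ell_{b,\mathcal J}(L^0)\}/2}\le-cp^2\sum_{I\in\mathcal J}\ \sum_{\{i,i'\}\subset I\setminus\Omega_1}(\Delta_i-\Delta_{i'})^2. \tag{10}$$

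A given pair lies in a common set for a fraction $\pi=\lfloor n/n'\rfloor\binom{n'}2/\binom n2$ of the collections. We have

$$n\pi\ge\frac{n'-1}2\ge\frac{n'}4\ge\frac{n\wedge p^{-1}}8.$$

Set $w=n\pi p^2$, so that $w\ge(np^2\wedge p)/8$.

By Hölder's inequality, the map $Z\mapsto\log\mathbb Ee^{-Z/2}$ is convex. Averaging (10) over $\mathcal J$ and summing over the independent blocks therefore gives the first claim. The second inequality in (9) gives, by linearity, $\mathbb EZ_A\le CwV(\Delta)\le Cw\|\Delta\|_F^2$. □

## D Proof of Lemma 5

We use Assouad's method [Tsybakov, 2009, Chapter 2]. Let $\bar A=A_1\vee A_2$, and view the array of tiles as $A_1\wedge A_2$ parallel lines of $\bar A$ tiles each. We form $D$ disjoint *bundles* of $k$ tiles as follows.

- If $S\le\bar A$, take $D=S$ tiles from one line, and $k=1$.
- If $S>\bar A$, let $k_0=\lfloor S/\bar A\rfloor$, $r'=r\wedge k_0$ and $k=\lfloor k_0/r'\rfloor$. Form $r'$ disjoint bands of $k$ lines. A bundle consists of the $k$ tiles at the same position within a band, so $D=r'\bar A$.

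In both cases,

$$S/4\le Dk\le S,\qquad D\ge\tfrac12\{S\wedge r(A_1+A_2)\}.$$

Let $t^2=t_0^2\wedge(2kJ)^{-1}$. Independently for each bundle, put all its tiles in state $0$ or all in state $t$, with equal probabilities.

Up to zero rows and columns and a permutation, $L$ is a Kronecker product $\Theta\otimes z$, where the $A_1\times A_2$ matrix $\Theta$ has at most $r$ distinct nonzero lines. Hence $\operatorname{rank}L\le r$, and this prior is supported on $\mathcal F_\perp(r,s)$.

Fix the states of all bundles but one. The two remaining laws of the data differ only on $k$ independent tiles, so their divergence is at most $kJt^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two values of $L$ on the remaining bundle are at squared distance $kt^2\|z\|_2^2$. Any estimate has squared errors with respect to these two values that sum to at least half of this distance. The average risk on the bundle is therefore at least $kt^2\|z\|_2^2/8$. Summing over the bundles,

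$$\mathcal R\ge\frac{Dkt^2\|z\|_2^2}8=\frac{\|z\|_2^2}8\min\Big\{Dkt_0^2,\ \frac D{2J}\Big\},$$

which gives the claim. □

## E Proof of Lemma 7

**Proof of (i).** Write $P_l(\zeta)=\mu_le^{y_l\zeta}/Z(\zeta)$, where $Z(\zeta)=\sum_{l=0}^k\mu_le^{y_l\zeta}$ and all $\mu_l>0$. The entire function $Z$ has countably many zeros. Take any real $x_0$ that is not a difference of two of them. Suppose that, on an open interval,

$$F(\zeta):=c_0+\sum_{l=1}^kc_lP_l(\zeta)=\sum_{l=1}^kc_l'P_l(\zeta+x_0).$$

Both sides are meromorphic, so the identity extends to $\mathbb C$. A pole of $F$ would be a zero of both $Z$ and $Z(\cdot+x_0)$, which our choice of $x_0$ excludes. Thus $F$ is entire.

We now show that $F$ is bounded. Write $F=E/Z$, where $E$ is a linear combination of the $e^{y_l\zeta}$. For $R$ large, one extreme exponential dominates $Z$ on each of the half-planes $\operatorname{Re}\zeta\ge R$ and $\operatorname{Re}\zeta\le-R$. So $F$ is bounded on them.

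Suppose that $|F(x_\iota+\mathrm i\tau_\iota)|\to\infty$ along a sequence with $|x_\iota|\le R$. After passing to a subsequence, $x_\iota\to x$ and each phase $e^{\mathrm iy_l\tau_\iota}$ converges. The translates $E(\cdot+\mathrm i\tau_\iota)$ and $Z(\cdot+\mathrm i\tau_\iota)$ then converge locally uniformly, the latter to a nonzero exponential sum $Z_*$.

Choose a circle centered at $x$ on which $Z_*$ does not vanish. The entire functions $F(\cdot+\mathrm i\tau_\iota)$ are eventually uniformly bounded on this circle. By the maximum principle, they are uniformly bounded inside it, which is a contradiction.

By Liouville's theorem, $F$ is constant. Distinct exponentials are linearly independent, and hence so are $1,P_1,\dots,P_k$. It follows that $c_l=c_l'=0$ for $l\ge1$, and then that $c_0=0$.

**Proof of (ii).** Suppose that a combination with coefficients $c_O$ vanishes, and let $P(y)=\sum_{O\subsetneq[\![n]\!]}c_O\prod_{i\in O}y_i$. The combination is the expectation of $P$ under independent Bernoulli variables with logits $x_0+(\Gamma\beta)_i$. Clearing the normalizing factor gives, for all $\beta\in[-a,a]^{n-1}$,

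$$\sum_{y\in\{0,1\}^n}P(y)\,e^{x_0\|y\|_1}\,e^{\langle\Gamma^\top y,\beta\rangle}=0.$$

The vectors $\Gamma^\top y$ are distinct, except that $\Gamma^\top\mathbf 0=\Gamma^\top\mathbf 1$. Hence $P(y)=0$ for $y\notin\{\mathbf 0,\mathbf 1\}$, and

$$P(\mathbf 0)+e^{nx_0}P(\mathbf 1)=0.$$

Since $P$ has degree less than $n$, we also have $\sum_y(-1)^{\|y\|_1}P(y)=0$, that is,

$$P(\mathbf 0)+(-1)^nP(\mathbf 1)=0.$$

As $e^{nx_0}>1$, these two equations force $P(\mathbf 0)=P(\mathbf 1)=0$. The multilinear polynomial $P$ thus vanishes on $\{0,1\}^n$, so all $c_O$ are zero. □
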